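# Separable Data, a Fading Bias and Overfitting at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On data that are separable with a margin, gradient flow is known not to overfit at late times, both for linear predictors and for homogeneous two-layer networks. We show that this fails for networks with an output bias. We exhibit one noiseless, linearly separable distribution in $\mathbb R^3$ on which a three-layer network of polynomial width, trained from Gaussian initialization, behaves as follows for every large sample size $n$. It first fits the sample and attains test error $O(\log^2 n/n)$. At all sufficiently late times its expected test error is $1/2\pm O(1/n)$, although its training error stays zero. Early stopping can therefore be necessary for consistency without any label noise, in fixed dimension. The proof starts from the semi-homogeneity identity of Bachmann et al. (2021), by which the output bias alone decides whether predictions can change along a ray. We show that training makes this bias permanently negligible. No assumption is made about the trajectory or its limit.

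## 1. Introduction

Classifiers are routinely trained long after they fit their training set. With noisy labels this can be harmful. With clean labels and a margin, theory has so far supported the practice. Shamir (2021) proved that gradient methods never overfit linear predictors on separable data. Telgarsky (2022) proved a guarantee at all late times for homogeneous two-layer ReLU networks.

For more general networks, analyses based on the Neural Tangent Kernel (NTK) give small test error over a limited time, and they leave a basic question open. *Suppose that the labels are noiseless, the classes have a fixed margin, and the network has already learned to classify them. Does a large enough sample protect it from further training?*

We show that it does not. The idea comes from Bachmann et al. (2021), who studied a failure of uniform convergence for kernel regression. They observed that a ReLU network whose only bias is in the output is affine along every ray from the origin, with the same intercept on all rays. When the label depends on the radius, this one number controls what the network can get right.

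We follow that number during training. At first the bias and the weights learn at comparable speeds, and the network generalizes. The hidden layers then speed up as the output weights grow, while the bias does not. Eventually it is faster to memorize the directions of the training inputs than to use their radii. More data cannot prevent this switch.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 recalls the known guarantees and introduces the distribution. Section 5 states the main theorem and analyzes training, and Section 6 passes from the training set to the test error. Section 7 discusses the scope of the result. All proofs are in the appendix.

## 2. Related Work

On separable data, gradient descent on linear predictors converges to the maximum margin direction (Soudry et al., 2018) and generalizes along the way (Shamir, 2021). Guarantees for two-layer networks were given by Brutzkus et al. (2018) and Telgarsky (2022). Bounds in the NTK regime (Jacot et al., 2018) apply over a time horizon tied to the width (Ji & Telgarsky, 2020; Chen et al., 2021; Taheri & Thrampoulidis, 2024).

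The arguments for early stopping of Ji et al. (2021) and Wu et al. (2025) concern noisy labels. Holzmüller & Steinwart (2022) prove inconsistency for networks that fail to fit their sample. A late drop in test accuracy has been observed experimentally under the name anti-grokking (Prakash & Martin, 2026).

The closest theorem is the "misgrokking" result of Lyu et al. (2024), for diagonal linear networks with large initialization and weight decay. Their final classifier is linear, so its failure disappears once the sample size is large compared to the dimension. To our knowledge, ours is the first proof of such a collapse on a fixed noiseless distribution at all large sample sizes.

That lower-order parts of a model may be discarded is a known idea. Nacson et al. (2019) show it along the regularization path, and Kunin et al. (2023) conjecture a version for gradient flow. Cai et al. (2025) show that the top-order homogeneous part governs the limit, provided the trajectory reaches a strong separability condition.

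Two further steps are needed for our question. One must prove that a randomly initialized network abandons a bias that it is already using successfully. One must also control the network on *test* inputs, where the top-order part could vanish and the bias could remain decisive.

## 3. Notation and Definitions

Fix $\alpha\in(0,1]$ and $\beta>0$, and let $\sigma(z)=\max(z,\alpha z)$. For $x\in\mathbb R^3$ we consider the network in NTK parametrization
$$
\phi(x)=\frac{[Wx]_+}{\sqrt m},\qquad g(x)=U\phi(x),\qquad h(x)=\frac{a^T\sigma(g(x))}{\sqrt k},\qquad f(x)=h(x)+\beta b .
$$
Here $W\in\mathbb R^{m\times3}$ has rows $w_l$, $U\in\mathbb R^{k\times m}$ has columns $u_l$, $a\in\mathbb R^k$ and $b\in\mathbb R$. All entries of $\theta=(W,U,a,b)$ start as independent standard Gaussians, and all are trained.

A subscript $0$ denotes the value at initialization. Unmarked norms are Euclidean or Frobenius. We write $V=(W,U)$ and $\Delta V=V-V_0$, and similarly for other parameters.

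Given an i.i.d. sample $(x_i,y_i)_{i\le n}$, the loss is $L=\sum_i\ell(y_if(x_i))$, where $\ell(z)=\log(1+e^{-z})$ or $\ell(z)=e^{-z}$. The test error is $\operatorname{err}=\mathbb P(yf(x)\le0)$.

An *admissible pattern* at $x$ is a pair of diagonal matrices $D,S$, with diagonal entries in $\{0,1\}$ and $\{\alpha,1\}$ respectively, such that $DWx=[Wx]_+$ and $Sg(x)=\sigma(g(x))$. Its gradient $\xi$ has components
$$
\xi_b=\beta,\qquad \xi_a=\frac{Sg(x)}{\sqrt k},\qquad \xi_U=\frac{Sa\,\phi(x)^T}{\sqrt k},\qquad \xi_W=\frac{DU^TSa\,x^T}{\sqrt{km}} .
$$
A *gradient flow* is a locally absolutely continuous curve satisfying, for almost every $t$,
$$
\dot\theta=\sum_i q_iy_i\xi_i,\qquad q_i=-\ell'(y_if(x_i)),
$$
where $\xi_i$ is a convex combination of gradients of admissible patterns at $x_i$. This includes the usual Clarke flow.

A first-layer unit is *dormant* if $w_{0,l}\cdot x_i<0$ for all $i$. Its weights $w_l,u_l$ never move and do not enter the equations for the other parameters. If the flow is not unique, we fix any measurable choice of solution in which the other parameters do not depend on the dormant columns $u_l$.

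Constants $c,C>0$ depend only on $\alpha$, $\beta$ and the radius $r$ introduced below.

## 4. Separable Data and Semi-Homogeneity

### 4.1 Guarantees at All Times

Suppose that $\|x\|\le1$ and that a hyperplane through the origin separates the classes with margin $\gamma$. For gradient flow on a linear predictor with the averaged exponential loss, Shamir (2021) bounds the test error at every time $t$ by $\tilde O(1/(\gamma^2t)+1/(\gamma^2n))$.

For sufficiently wide bias-free two-layer ReLU networks, Telgarsky (2022) proves the bound $\tilde O(1/(\gamma^4n))$ at all sufficiently late times. His result needs only a margin in the NTK feature space. Both results cover affine separators once a constant coordinate is appended to the input.

### 4.2 Adversarial Circles

Fix $r\in(0,1)$ and let $v(\vartheta)=(\cos\vartheta,\sin\vartheta,1)/\sqrt2$. Draw a uniform angle $\vartheta$ and an independent uniform label $y\in\{\pm1\}$, and set
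$$
x=r\,v(\vartheta)\ \text{ if } y=1,\qquad x=v(\vartheta)\ \text{ if } y=-1 .
$$
These two circles are the concentric spheres of Nagarajan & Kolter (2019), intersected with a cone. They lie in parallel planes, and
$$
y\Big(\tfrac{1+r}{2}-\sqrt2\,x_3\Big)=\tfrac{1-r}{2}.
$$
The distribution is thus noiseless and linearly separable with constant margin. As in their work, the *adversarial set* is obtained by moving each training input along its ray to the other circle and flipping its label.

On the cone, a single ReLU unit can isolate a short arc. Put $\eta=n^{-3}$ and, for a small absolute constant $c_0$,
$$
\mathcal K(\vartheta)=\big\{w:\ w\cdot v(\vartheta)\ge c_0\eta^2,\ \ w\cdot v(\vartheta')<0\text{ whenever }\operatorname{dist}(\vartheta,\vartheta')\ge\eta\big\}.
$$
Call $\vartheta$ *covered* if at least $c_0\eta^3m$ rows of $W_0$ lie in $\mathcal K(\vartheta)$.

**Lemma 1.** *Each fixed angle is covered with probability at least $1-C/(m\eta^3)$.*

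### 4.3 Semi-Homogeneous Predictors

Since $h$ is positively homogeneous in its input,
$$
f(\kappa x)=\kappa f(x)+(1-\kappa)\beta b\qquad(\kappa>0). \tag{1}
$$
This is the finite-width form of Corollary 2.1 of Bachmann et al. (2021). It holds for every parameter value, so it remains available after the network has left the kernel regime.

**Lemma 2.** *For every $\theta$,*
$$
\big|\operatorname{err}-\tfrac12\big|\le\tfrac12\,\mathbb P_\vartheta\big(|h(v(\vartheta))|\le\beta|b|/r\big).
$$
*If $\min_iy_if(x_i)>\beta|b|/r$, then the whole adversarial set is misclassified.*

## 5. Generalization and Its Collapse

Let $t_1$ be the first time at which $L\le\ell(1)$. We set $\operatorname{err}(t_1)=1$ if there is no such time. Probabilities and expectations are over the sample and the initialization.

**Theorem 3.** *There is an absolute constant $B$ such that the following holds for either loss and for all $\alpha\in(0,1]$, $\beta>0$ and $r\in(0,1)$. Let $n\ge n_0(\alpha,\beta,r)$ and*
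$$
\log^4n\le k\le n,\qquad m\ge n^B,\qquad T=\exp(n^B).
$$

1. *With probability at least $1-C/n$, we have $t_1\le C\log n$, the training error is zero for all $t\ge t_1$, and the whole adversarial set is misclassified for all $t\ge T$.*
2. *$\mathbb E\operatorname{err}(t_1)\le C\log^2n/n$.*
3. *For every $t\ge T$, $\ \mathbb E\,\big|\operatorname{err}(t)-\tfrac12\big|\le C/n$.*

Part 3 puts no upper limit on $t$, and the widths stay fixed as $t\to\infty$. Some growth of the width with $n$ is unavoidable, since a fixed architecture has finite VC dimension. We work under the hypotheses of Theorem 3 from now on.

It is convenient to change the clock. Put $Q=\sum_iq_i$, $p_i=q_i/Q$ and $d\tau=Q\,dt$. With primes on functions of time denoting $\tau$-derivatives,
$$
\theta'=\sum_ip_iy_i\xi_i .
$$
We track the smoothed margin, the weighted margin and the norm of the last layer:
$$
M=\ell^{-1}(L),\qquad Z=\sum_ip_iy_if(x_i),\qquad N=\sqrt{\|a\|^2+b^2}.
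$$

**Lemma 4.** *For almost every $\tau$,*
$$
M\le\min_iy_if(x_i)\le Z\le\max(M,0)+\log 2n,
$$
$$
Q\ge\frac1{1+e^M},\qquad M'\ge\|\theta'\|^2,\qquad |b'|\le\beta .
$$
*Once $M>0$, we also have $NN'=Z$ and $\|\theta'\|\ge N'\ge M/N$, and $M/N$ is non-decreasing.*

The monotonicity is the argument of Lyu & Li (2020) applied to the last layer alone, in the manner of Kunin et al. (2023).

### 5.1 The Early Phase

Appendix A.4 defines an event $\mathcal E$, of probability at least $1-C/n$, that concerns only the sample and the initialization. Write $\tau_1=\tau(t_1)$.

**Theorem 5.** *On $\mathcal E$, we have $t_1,\tau_1\le C\log n$ and $\|\theta(t)-\theta_0\|\le C\log n$ for $t\le t_1$. Moreover, $\mathbb E\operatorname{err}(t_1)\le C\log^2n/n$.*

Near initialization, a direction of bounded norm changes the output by approximately $\frac{1+r}2-\|x\|$. A perceptron-type argument, as in Ji & Telgarsky (2020), then shows that the sample is fitted after a short movement.

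### 5.2 The Role of the Bias

**Theorem 6.** *On $\mathcal E$ there is a time $t_2\le\exp(n^{121})$, with $\tau(t_2)\le n^{39}$, such that for all $t\ge t_2$,*
$$
|b|\le 2n^{-14}\|a\|\qquad\text{and}\qquad |b|\le n^{-40}M .
$$

The proof has three steps.

First, the first-layer features of the training inputs are linearly independent. This gives $M'\ge\|a\|^2/\mathrm{poly}(n)$.

Second, the bias cancels between a positive and a negative example, so $h$ must be of size at least $M$ at some training input. An approximate form of the balancedness of layers (Du et al., 2018) turns this into $\|a\|^2\ge M/\mathrm{poly}(n)$. Hence $M$ and $\|a\|$ grow exponentially in $\tau$, while $b$ grows at most linearly.

Third, these estimates need the first layer to stay near its initialization, which we cannot guarantee forever. We use them only until $M/N$ is large. Lemma 4 then keeps $M/N$ large, whatever the hidden layers do afterwards.

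## 6. Dormant Units and the Test Error

Theorem 6 and Lemma 2 already settle the adversarial set. They do not settle the test error, because $h$ could be huge near the training inputs and comparable to $b$ elsewhere.

Dormant units rule this out. A fresh direction is typically isolated by units that no training input activates. Their outgoing weights remain Gaussian and independent of the rest of the trajectory at all times. Their contribution to $h$ is amplified by the output weights, so $h$ is unlikely to fall in the narrow interval of Lemma 2.

**Theorem 7.** *Fix a time $t$, and let $\mathcal A_t$ be the event that $a(t)\ne0$ and $|b(t)|\le2n^{-14}\|a(t)\|$. Then*
$$
\mathbb E\,\big|\operatorname{err}(t)-\tfrac12\big|\le\mathbb P(\mathcal A_t^c)+C/n^2 .
$$

## 7. Discussion

A margin, clean labels, low dimension and abundant data do not together make prolonged training safe. In our example the network can represent the target, and gradient flow finds it. The same flow later discards it. In particular, no general extension of the guarantees in Section 4.1 to networks with an output bias is possible.

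Bachmann et al. (2021) remove the adversarial effect in kernel regression by increasing $\beta$ or $n$. In our setting the effect returns for every fixed $\beta$ and all large $n$, and test accuracy falls to chance with it. Stopping when the training loss first reaches $\ell(1)$ avoids the collapse.

The result has the following limits.

- The network has no hidden biases, and its second activation needs a positive slope $\alpha$, which may be arbitrarily small. For $\alpha=1$ it is a one-hidden-layer ReLU network with factorized output weights.
- The first layer is much wider than the second. We have not optimized exponents, and the proof gives $B=6000$.
- We treat gradient flow, and our bound on the collapse time is exponential in $n$. It is polynomial in the normalized clock $\tau$.
- Part 3 of Theorem 3 bounds the error at each late time. It does not bound the supremum over those times.

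We do not claim that this mechanism accounts for anti-grokking on real datasets.

## References

- G. Bachmann, S.-M. Moosavi-Dezfooli, T. Hofmann. Uniform convergence, adversarial spheres and a simple remedy. ICML, 2021.
- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
- Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. JMLR, 2022.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
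- Z. Ji, J. Li, M. Telgarsky. Early-stopped neural networks are consistent. NeurIPS, 2021.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- D. Kunin, A. Yamamura, C. Ma, S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR, 2023.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- M. Nacson, S. Gunasekar, J. Lee, N. Srebro, D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. ICML, 2019.
- V. Nagarajan, Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. NeurIPS, 2019.
- H. Prakash, C. Martin. Late-stage generalization collapse in grokking: detecting anti-grokking with WeightWatcher. arXiv:2602.02859, 2026.
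- O. Shamir. Gradient methods never overfit on separable data. JMLR, 2021.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- H. Taheri, C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. JMLR, 2024.
- M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. ICML, 2025.

# Appendix

## A. Omitted Proofs

We take $B=6000$ and $n$ sufficiently large. Terms written $o(\cdot)$ have deterministic bounds as $n\to\infty$, uniform in the allowed $k$ and $m$. We use the standard fact that a $d_1\times d_2$ standard Gaussian matrix has operator norm at most $\sqrt{d_1}+\sqrt{d_2}+s$, except with probability $e^{-s^2/2}$.

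### A.1 Proof of Lemma 1

Consider the vectors $w=s(\cos\psi,\sin\psi,-\cos\chi)$ with $s\in[1,2]$, $|\psi-\vartheta|\le\eta/4$ and $\chi\in[\eta/2,2\eta/3]$. They satisfy
$$
\sqrt2\,w\cdot v(\vartheta')=s\big(\cos(\vartheta'-\psi)-\cos\chi\big).
$$
This is at least $c\eta^2$ at $\vartheta'=\vartheta$, and it is negative if $\operatorname{dist}(\vartheta,\vartheta')\ge\eta$.

These vectors fill a volume of at least $c\eta^3$ inside the ball of radius $3$. For small $c_0$, the set $\mathcal K(\vartheta)$ therefore has Gaussian measure at least $2c_0\eta^3$. Chebyshev's inequality for the binomial count finishes the proof. ∎

### A.2 Proof of Lemma 2

Writing $v=v(\vartheta)$, we have
$$
\operatorname{err}=\tfrac12\,\mathbb E_\vartheta\big[\mathbf 1\{f(rv)\le0\}+\mathbf 1\{f(v)\ge0\}\big].
$$
If $|h(v)|>\beta|b|/r$, then $f(rv)$ and $f(v)$ both have the strict sign of $h(v)$, so the bracket equals $1$. Otherwise it differs from $1$ by at most $1$.

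For the second claim, (1) gives $y_if(\kappa x_i)>(\kappa/r-|1-\kappa|)\beta|b|\ge0$ for $\kappa\in\{r,1/r\}$. The adversarial label is $-y_i$. ∎

### A.3 Proof of Lemma 4

Fix a pattern $(D,S)$. At the times when it is admissible at $x_i$, the output $f(x_i)$ equals $\beta b+a^TSUDWx_i/\sqrt{km}$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence $\frac d{dt}f(x_i)=\langle\xi_i,\dot\theta\rangle$ and $\dot L=-\|\dot\theta\|^2$ almost everywhere. In particular $\|\theta(t)-\theta_0\|^2\le tL(0)$, so solutions extend to all $t\ge0$.

Since $\ell(y_if(x_i))\le L$, we have $M\le\min_iy_if(x_i)\le Z$. The function $-\ell'$ equals $\ell$ or $1-e^{-\ell}$, and both are subadditive functions of $\ell$. Thus $Q\ge-\ell'(M)\ge1/(1+e^M)$, and
$$
M'=\frac{Q}{-\ell'(M)}\|\theta'\|^2\ge\|\theta'\|^2 .
$$
From $Qp_i=q_i\le e^{-y_if(x_i)}$ we obtain
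$$
Z\le-\sum_ip_i\log p_i-\log Q\le\log n+\log(1+e^M).
$$
Also $|b'|=\beta|\sum_ip_iy_i|\le\beta$.

Finally, $f$ is linear in $(a,b)$, so $NN'=Z$. If $M>0$, then $N>0$ and $\|\theta'\|\ge N'=Z/N\ge M/N$. It follows that $M'\ge(N')^2\ge MN'/N$, that is, $(M/N)'\ge0$. ∎

### A.4 Initialization and Linearization

Call an input $x$ on the circles *typical* if at most $(2/r)m^{2/3}$ rows of $W_0$ satisfy $|w_{0,l}\cdot x|\le m^{-1/3}$. By Chebyshev's inequality, a fixed input is typical except with probability $Cm^{-2/3}$.

Put $\zeta=(\log n)^{-1/4}$, and let $D_0,S_0$ denote the initial pattern at the input in question. Let $\mathcal E$ be the event that the following hold.

**(E1)** Both labels occur. The training angles are covered and pairwise at least $\eta$ apart. The training inputs are typical.

**(E2)** We have $\|W_0\|_{\rm op},\|U_0\|_{\rm op}\le2\sqrt m$ and $\max_l\|u_{0,l}\|\le m^{1/12}$. Also $|\|a_0\|^2-k|\le\zeta k$, $\max_ja_{0,j}^2\le6\log n$ and $|b_0|\le\log n$.

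**(E3)** At each training input $x$, we have $\|g_0(x)\|\le4\sqrt k$, $|h_0(x)|\le\log n$, and
$$
\Big|\frac{\mathbf 1^T\phi_0(x)}{\sqrt m}-\frac{\|x\|}{\sqrt{2\pi}}\Big|\le\zeta,\qquad
\Big|\frac{a_0^TS_0a_0}{k}-\frac{1+\alpha}2\Big|\le\zeta,\qquad
\sum_{j:\,|g_{0,j}(x)|\le\zeta}a_{0,j}^2\le C\zeta k .
$$

**Lemma 8.** $\mathbb P(\mathcal E)\ge1-C/n$.

*Proof.* The probability that some two angles are closer than $\eta$ is at most $n^2\eta=1/n$. The rest of (E1) follows from Lemma 1 and union bounds. Gaussian tail bounds give (E2).

For (E3), Chebyshev's inequality gives the first displayed estimate and $\|\phi_0(x)\|^2\in[r^2/4,1]$, except with probability $C/(m\zeta^2)$. Given $W_0$, the entries of $g_0(x)$ are independent $\mathcal N(0,\|\phi_0(x)\|^2)$ variables, independent of $a_0$.

The quantity $\|g_0(x)\|^2$ and the two sums involving $a_0$ are therefore sums of $k$ independent subexponential variables. The means of their terms are at most $1$, equal to $(1+\alpha)/2$, and at most $C\zeta$, respectively. Bernstein's inequality bounds the probability of a deviation of $\zeta k$ by $2e^{-c\zeta^2k}\le n^{-3}$.

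Given $g_0(x)$ with $\|g_0(x)\|\le4\sqrt k$, the value $h_0(x)$ is a centered Gaussian of variance at most $16$. A union bound over the sample concludes the proof. ∎

**Lemma 9.** *Assume $\mathcal E$, let $x$ be typical, and let $\|\Delta V\|\le m^{1/48}$. Then, at $x$,*
$$
\|\phi-\phi_0\|\le\|\Delta V\|/\sqrt m,\qquad \|g-g_0\|\le4\|\Delta V\|, \tag{2}
$$
$$
g=g_0+\Delta U\phi_0+U_0D_0\Delta Wx/\sqrt m+o(1). \tag{3}
$$
*For every admissible pattern $(D,S)$ there is a vector $e$ with $\|e-g_0\|=o(1)$ such that*
$$
\langle\xi_V,\Delta V\rangle=h(x)-a^TSe/\sqrt k . \tag{4}
$$

*Proof.* The first bound in (2) holds because ReLU is $1$-Lipschitz. It gives $\|\phi\|\le3$, and hence $\|g-g_0\|\le3\|\Delta U\|+2\|\Delta W\|\le4\|\Delta V\|$.

Let $F$ be the set of units on which $D$ and $D_0$ differ. For $l\in F$, both $|w_l\cdot x|$ and $|w_{0,l}\cdot x|$ are at most $|\Delta w_l\cdot x|$. Splitting according to whether $|w_{0,l}\cdot x|\le m^{-1/3}$ yields
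$$
|F|\le(2/r+\|\Delta W\|^2)\,m^{2/3}\le Cm^{2/3+1/24}.
$$
Let $z$ be either $(D-D_0)Wx$ or $(D-D_0)W_0x$. It is supported on $F$ and has norm at most $m^{1/48}$, so
$$
\|U_0z\|/\sqrt m\le m^{1/12}\sqrt{|F|}\,\|z\|/\sqrt m\le Cm^{-1/24}.
$$
The remainder in (3) is $U_0(D-D_0)Wx/\sqrt m+\Delta U(\phi-\phi_0)$, and its norm is therefore $o(1)$.

Next set $e=(U_0DW_0x-\Delta U D\Delta Wx)/\sqrt m$. The same bounds give $\|e-g_0\|=o(1)$. Direct expansion shows that
$$
g-e=(\Delta UDWx+UD\Delta Wx)/\sqrt m .
$$
Multiplying by $a^TS/\sqrt k$ gives (4). ∎

### A.5 Proof of Theorem 5

Work on $\mathcal E$. Let $R=C_1\log n$, with $C_1$ chosen below, and suppose that $\rho:=\|\theta-\theta_0\|\le R$. Note that $R=o(\sqrt k)$, so $\|a\|\le2\sqrt k$. The estimates below hold for every admissible pattern at a training input, and hence for convex combinations of their gradients.

**Few second-layer units switch.** Let $G$ be the set of units on which $S$ and $S_0$ differ. On $G$ we have $|g_{0,j}|\le|g_j-g_{0,j}|$. By (2), at most $16R^2/\zeta^2$ of these units have $|g_{0,j}|>\zeta$. Thus
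$$
\sum_{j\in G}a_{0,j}^2\le C\zeta k+CR^2\zeta^{-2}\log n=o(k). \tag{5}
$$
In particular, $a^TSa_0/k=(1+\alpha)/2+o(1)$.

**A separating direction.** Define $\omega$ by $\omega_W=0$, $\omega_a=0$ and
$$
\omega_b=\frac{1+r}{2\beta},\qquad \omega_U=-\frac{2\sqrt{2\pi}}{1+\alpha}\,\frac{a_0\mathbf 1^T}{\sqrt{km}} .
$$
Then $\|\omega\|\le C$, and
$$
\langle\xi,\omega\rangle=\frac{1+r}2-\frac{2\sqrt{2\pi}}{1+\alpha}\cdot\frac{a^TSa_0}k\cdot\frac{\mathbf 1^T\phi(x_i)}{\sqrt m}=\frac{1+r}2-\|x_i\|+o(1).
$$
Hence $\langle\theta',\omega\rangle\ge(1-r)/4$. Until the flow leaves the ball of radius $R$, it follows that
$$
\rho\ge\gamma\tau \tag{6}
$$
for a constant $\gamma>0$ that does not depend on $C_1$.

**The flow stays in the ball.** By (4),
$$
\langle\xi,\theta-\theta_0\rangle=f-f_0+\frac{\Delta a^TS(g-g_0)}{\sqrt k}-\frac{a_0^T(S-S_0)g_0}{\sqrt k}+o(1).
$$
The first fraction is at most $4R^2/\sqrt k=o(R)$ in absolute value. The second is $o(R)$ by (5) and the Cauchy–Schwarz inequality, because $\sum_{j\in G}g_{0,j}^2\le16R^2$.

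While $M\le1$, Lemma 4 therefore gives
$$
\tfrac12(\rho^2)'\le Z+(1+\beta)\log n+o(\log n)\le(3+\beta)\log n .
$$
Integrating and using (6), we find $\rho\le2(3+\beta)\gamma^{-1}\log n$.

Choose $C_1=4(3+\beta)/\gamma$. Then $\rho\le R/2$, so the flow cannot leave the ball before $M$ reaches $1$. Until then, (6) gives $\tau\le R/\gamma$, while $d\tau/dt=Q\ge1/4$. This proves the bounds on $t_1$, $\tau_1$ and $\rho$.

**Test error.** Draw a test example $(x,y)$. Let $x'$ be the training input with label $y$ whose angle is closest, and let $\delta$ be the distance between the two angles. If there is no such input, which happens only outside $\mathcal E$, set $x'=x$ and $\delta=0$.

Since $\mathbb P(\delta>s)\le(1-s/2\pi)^n$, we have $\mathbb E\delta\le C/n$ and $\mathbb E\delta^2\le C/n^2$. Both $\|x-x'\|$ and the angle between the vectors $x$ and $x'$ are at most $\delta$.

Let $J$ index the rows of $W_0$ that have different signs on $x$ and $x'$. Let $U_{0,J}$ consist of the corresponding columns of $U_0$. Given the data, $\mathbb E|J|\le m\delta$, and $J$ is independent of $U_0$. Therefore
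$$
\mathbb E\|U_{0,J}\|_{\rm op}^2\le C(k+m/n).
$$
We also have $\mathbb E\|g_0(x)-g_0(x')\|^2\le k\,\mathbb E\delta^2$. Consequently the random variable
$$
X=\|g_0(x)-g_0(x')\|+4R\delta+R\|U_{0,J}\|_{\rm op}/\sqrt m
$$
satisfies $\mathbb EX^2\le C\log^2n/n$.

Suppose that $\mathcal E$ holds and $x$ is typical. Subtracting (3) at the two inputs gives $\|g(x)-g(x')\|\le X+o(1)$ at time $t_1$. Hence $|f(x)-f(x')|\le2X+o(1)$. Since $yf(x')\ge M\ge1$, an error at $x$ forces $X\ge1/4$. Markov's inequality now gives
$$
\mathbb E\operatorname{err}(t_1)\le\mathbb P(\mathcal E^c)+Cm^{-2/3}+16\,\mathbb EX^2\le C\log^2n/n .\qquad∎
$$

### A.6 Proof of Theorem 6

Work on $\mathcal E$. We have $1\le M(\tau_1)\le C\log n$. In Steps 1 to 4 we consider times $\tau\ge\tau_1$ at which $M\le n^{120}$.

**Step 1: Lemma 9 applies.** Theorem 5 gives $N(\tau_1)\le2\sqrt n$. By Lemma 4, $\|\theta'\|\ge1/(2\sqrt n)$ from then on. Thus
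$$
\int_{\tau_1}^\tau\|\theta'\|\le2\sqrt n\int_{\tau_1}^\tau\|\theta'\|^2\le2\sqrt n\,M(\tau). \tag{7}
$$
It follows that $\|\Delta V\|\le n^{121}\le m^{1/48}$.

**Step 2: the speed is at least a multiple of $\|a\|$.** Let $\Phi\in\mathbb R^{m\times n}$ have columns $\phi(x_i)$. By (E1), each $x_i$ has at least $c_0\eta^3m$ units that are initially inactive on all other training inputs and have preactivation at least $rc_0\eta^2$ on $x_i$.

Hence $\|\Phi_0z\|^2\ge c\eta^7\|z\|^2$ for all $z$. By (2), $\|\Phi-\Phi_0\|_{\rm op}\le\sqrt n\,m^{1/48-1/2}$. The smallest singular value of $\Phi$ is therefore at least $cn^{-21/2}$.

We have $U'=\Psi\Phi^T$, where the $i$-th column of $\Psi$ is $p_iy_i\bar S_ia/\sqrt k$ and $\bar S_i$ is diagonal with entries in $[\alpha,1]$. Since $\sum_ip_i^2\ge1/n$ and $k\le n$, we get $\|\Psi\|\ge\alpha\|a\|/n$. Thus
$$
\|\theta'\|\ge\|U'\|\ge n^{-12}\|a\|. \tag{8}
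$$

**Step 3: the layers are balanced.** We have $\langle\xi_a,a\rangle=h(x_i)$, and $\|e\|\le5\sqrt k$ in (4). Hence, from time $0$ onwards,
$$
\big(\|\Delta V\|^2-\|a\|^2\big)'\le10\|a\| .
$$
Integrate this, using Theorem 5 before $\tau_1$ and (7) and (8) afterwards:
$$
\|\Delta V\|^2\le\|a\|^2+C\sqrt n\log n+20n^{25/2}M\le\|a\|^2+n^{13}M. \tag{9}
$$

**Step 4: exponential growth.** Choose a positive training input $x_+$ and a negative one $x_-$. Then
$$
M\le\tfrac12\big(f(x_+)-f(x_-)\big)=\tfrac12\big(h(x_+)-h(x_-)\big).
$$
By (E3), (2) and (9),
$$
M\le4\|a\|(1+\|\Delta V\|)\le4\|a\|\big(1+\|a\|+n^{13/2}\sqrt M\big).
$$
If $\|a\|<n^{-7}\sqrt M$, the right side is less than $12M/\sqrt n<M$, a contradiction. Together with (8) and Lemma 4, this proves
$$
\|a\|\ge n^{-7}\sqrt M,\qquad M'\ge n^{-38}M. \tag{10}
$$

As long as $M\le n^{120}$, the rate $d\tau/dt$ is at least $1/(1+\exp(n^{120}))$. So $M$ reaches $n^{120}$ at a finite time $t_2$, and with $\tau_2=\tau(t_2)$,
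$$
\tau_2\le\tau_1+120n^{38}\log n\le n^{39},\qquad t_2\le\exp(n^{121}).
$$
On $[\tau_1,\tau_2]$, Lemma 4 and (10) give $(N^2)'=2Z\le nM\le n^{39}M'$. Hence $N(\tau_2)^2\le4n+n^{159}\le n^{160}$. At time $\tau_2$ we therefore have
$$
|b|\le\log n+\beta\tau_2\le n^{39},\qquad N\ge\|a\|\ge n^{53},\qquad M/N\ge n^{40}.
$$

**Step 5: all later times.** From here on we use only Lemma 4. For $\tau\ge\tau_2$ it gives $N'\ge M/N\ge n^{40}$ and $|b'|\le\beta$. Thus
$$
|b|\le n^{39}+\beta(\tau-\tau_2)\le n^{-14}\big(n^{53}+n^{40}(\tau-\tau_2)\big)\le n^{-14}N .
$$
This implies $|b|\le2n^{-14}\|a\|$. Finally, $|b|\le N\le n^{-40}M$. ∎

### A.7 Proof of Theorem 7

Draw a test angle $\vartheta$ and write $v=v(\vartheta)$. Let $\mathcal F$ be generated by $\vartheta$, the sample, and all initial parameters except the dormant columns of $U_0$.

The set of dormant units is determined by $W_0$ and the sample. Given $\mathcal F$, the dormant columns are therefore independent standard Gaussian vectors. They are unchanged at time $t$, and all other parameters at time $t$ are $\mathcal F$-measurable. Hence, given $\mathcal F$, the vector $g(v)$ at time $t$ is Gaussian with covariance $s^2I_k$, where
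$$
s^2=\frac1m\sum_{l\text{ dormant}}[w_{0,l}\cdot v]_+^2 .
$$

Let $\mathcal B$ be the event that $\vartheta$ is covered and is at distance at least $\eta$ from all training angles. By Lemma 1,
$$
\mathbb P(\mathcal B^c)\le n\eta+C/(m\eta^3)\le C/n^2 .
$$
On $\mathcal B$, every unit whose initial weight lies in $\mathcal K(\vartheta)$ is dormant, so $s\ge cn^{-21/2}$. Both $\mathcal A_t$ and $\mathcal B$ belong to $\mathcal F$.

On $\mathcal A_t\cap\mathcal B$, choose $j$ with $|a_j|\ge\|a\|/\sqrt k$, and condition also on the other coordinates of $g(v)$. As a function of $g_j(v)$, the output $h(v)$ is monotone, with slope at least $\alpha\|a\|/k$ in absolute value. The density of $g_j(v)$ is at most $1/s$. Therefore
$$
\mathbb P\big(|h(v)|\le\beta|b|/r\ \big|\ \mathcal F\big)\le\frac{2\beta|b|}{r}\cdot\frac{k}{\alpha\|a\|s}\le Cn^{-14+1+21/2}=Cn^{-5/2}.
$$
Take expectations and apply Lemma 2. ∎

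### A.8 Proof of Theorem 3

The event $\mathcal E$ has probability at least $1-C/n$ by Lemma 8. On it, Theorem 5 bounds $t_1$. For $t\ge t_1$, Lemma 4 gives $\min_iy_if(x_i)\ge M\ge1$, so the training error is zero. Since both labels occur, $a(t)\ne0$ at these times.

For $t\ge T$, Theorem 6 gives $M>\beta|b|/r$, so Lemma 2 shows that the adversarial set is misclassified. This proves part 1. Part 2 is contained in Theorem 5.

For $t\ge T$, Theorem 6 also gives $\mathcal E\subseteq\mathcal A_t$. Part 3 now follows from Theorem 7. ∎
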